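# A second-order bundle method with a uniform doubly logarithmic iteration bound for the maximum eigenvalue function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the largest eigenvalue of an $n\times n$ symmetric matrix that depends affinely on $m$ variables, with Lipschitz constant $L$. Suppose that, for known $R$, $\bar r$ and $\Delta>0$, some minimizer lies within distance $R$ of the starting point and has $\lambda_1-\lambda_{\bar r+1}\ge\Delta$. We give a second-order bundle method that reaches accuracy $\varepsilon$ in
$$O\Big(m^2\,\log\big(2+\tfrac{\bar rLR}{\Delta}\big)\,\log\log\big(4+\tfrac{\Delta+LR}{\varepsilon}\big)\Big)$$
iterations, with an absolute constant. Its semidefinite subproblems have order at most $(m+3)\bar r$ and are assumed to be solved exactly. The bound does not depend on $n$. It needs no strict complementarity, transversality, uniqueness or growth condition. Unless a minimizer is found in finitely many steps, the lower bounds produced by the method converge R-quadratically. The distance from the iterates to the solution set does too, provided that the minimizer is unique or that $\bar r$ is the least optimal multiplicity.

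**Key words.** eigenvalue optimization – degenerate semidefinite programs – second-order bundle methods – iteration complexity – quadratic convergence

## 1. Introduction

### 1.1. Overview

Fast methods for eigenvalue optimization are usually analyzed near a regular solution. Their constants deteriorate as the problem approaches a degenerate one, so they give no iteration bound valid over a whole class of problems. We look for such a bound for

$$(P)\qquad f^*:=\inf_{x\in\mathbb R^m}f(x),\qquad f(x):=\lambda_1(A(x)),\qquad A(x):=A_0+\mathcal Ax,$$

where $\mathcal A$ is a linear operator from $\mathbb R^m$ to the space $\mathcal S_n$ of symmetric matrices and $A_0\in\mathcal S_n$.

Our starting point is the work of Oustry [18]. He combined the approximate eigenvalue method [5] with the local second-order method of [19, 22]. His algorithm converges globally [18, Theorem 14]. It converges quadratically under transversality, strict complementarity and positive definiteness of the $\mathcal U$-Hessian, provided that the Newton direction and the unit step are accepted [18, Theorem 15].

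Later work follows three lines.

- *Bundle methods.* The spectral bundle method [12] has second-order variants [11, 17]. It converges linearly under strict complementarity and uniqueness when the bundle is large enough [6]. Higher-order cutting-plane models give superlinear convergence of the serious steps at an isolated minimizer, if the order of the model is at least the order of growth [9].
- *Interior-point and Newton methods.* Superlinear path-following is possible under strict complementarity without nondegeneracy [16]. Quadratic convergence without strict complementarity is obtained in [1, 8, 26], under second-order conditions and constraint qualifications.
- *Subspace methods.* These are the closest to ours. They minimize $\lambda_1(V^TA(x)V)$ for a sequence of thin matrices $V$. Superlinear rates are proved in [13, 15] for a simple optimal eigenvalue. A quadratic rate is proved in [14] for a multiple eigenvalue when $m=1$, the minimum is sharp, and a further genericity condition holds.

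All these rates involve constants that depend on the regularity of the instance. Cutting-plane methods have a uniform bound, namely $O(m\log(LR/\varepsilon))$ eigenvector computations [3]. Real algebraic methods give a factor $\log\log(1/\varepsilon)$, at a cost exponential in the number of variables [20].

We prove a uniform iteration bound that is doubly logarithmic in $1/\varepsilon$, polynomial in $m$ and independent of $n$ (Theorem 3). The only condition number is a spectral gap, and it enters through a logarithm. A positive gap exists as soon as $\bar r$ is at least the multiplicity at the minimizer. We know of no earlier bound of this kind. The same algorithm converges R-quadratically without the regularity and acceptance assumptions of [18] (Theorem 4). This holds for its lower bounds, and also for the distance to the solution set if the minimizer is unique or $\bar r$ is the least optimal multiplicity.

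The price is a larger subproblem. For a cluster of $r$ eigenvalues, ours has order up to $(m+3)r$, whereas the dual step of [18] has order $r$. The results are therefore of interest when $n$ is large compared with $m\bar r$, as in [13]. Otherwise the subproblem may be as large as $(P)$. We count iterations in exact arithmetic, not arithmetic operations.

Several ingredients are borrowed. Subspaces containing derivatives of eigenvectors appear in [21, 24], and our linear systems resemble Jacobi–Davidson corrections [23]. Minimization over small balls is used as a building block in [4]. Splitting a step along singular vectors is familiar from the Levenberg–Marquardt analysis of [7]. We also use facial reduction [2, 25] and the center of gravity method [3]. The main new argument is the proof of Theorem 1. A minimax argument reduces an entire run to one fixed multiplier. Quadratic decrease can then be interrupted only at the singular values of one linear map on $\mathbb R^{m+1}$. These may be arbitrarily small, but there are at most $m+1$ of them.

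Section 2 introduces the bundle and computes its error. Section 3 gives a local algorithm and its uniform rate, and Sect. 4 its asymptotic rate. The global algorithm and the main theorems are in Sect. 5. Section 6 describes a degenerate example.

### 1.2. Basic notation and terminology

- $\langle X,Y\rangle:=\operatorname{tr}X^TY$. The Euclidean and Frobenius norms are $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$.
- $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ are the eigenvalues of $X\in\mathcal S_n$, and $\lambda_{n+1}(X):=-\infty$.
- $\mathcal C_r:=\{Y\in\mathcal S_r:Y\succeq0,\ \operatorname{tr}Y=1\}$.
- $\|X\|_Y:=\|XY^{1/2}\|$ for $Y\succeq0$. This seminorm satisfies $\|FX\|_Y\le\|F\|_2\|X\|_Y$.
- $\mathcal A^*$ is the adjoint of $\mathcal A$, and $L>0$ is a known constant with $\|\mathcal Ax\|_2\le L\|x\|$ for all $x$.
- $B(c,\rho)$ is the closed ball with center $c$ and radius $\rho$.
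- $\mathcal X$ is the set of minimizers of $f$, and $\operatorname{aff}\mathcal X$ is its affine hull.
- $r_\gamma(x):=\#\{i:\lambda_i(A(x))>f(x)-\gamma\}$ is the $\gamma$-multiplicity of [18].
- A sequence $a_k\ge0$ is *R-quadratic* if $a_k\le\kappa\,\theta^{2^k}$ for some $\kappa>0$ and $\theta\in(0,1)$. This property is preserved by sums, constant multiples, square roots and shifts of the index.

## 2. Second-order analysis

We eliminate the eigenvalues that are far from the top by a Schur complement. We then define the bundle and give a formula for its error. Throughout Sects. 2–4, a center $c\in\mathbb R^m$ and a number $\gamma>0$ are fixed, and
$$r:=r_\gamma(c),\qquad \rho:=\frac{\gamma}{64L}.$$

### 2.1. The Schur complement

Let the columns of $Q\in\mathbb R^{n\times r}$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $A(c)$. On $(\operatorname{range}Q)^\perp$ we have $f(c)I-A(c)\succeq\gamma I$. Choose a basis $P$ of that subspace with
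$$P^T(f(c)I-A(c))P=I .$$
Then $\|P\|_2^2\le1/\gamma$. If $r=n$, all terms involving $P$ are void.

For $z=(x,t)$ and $h=(\xi,\tau)$ in $\mathbb R^{m+1}$, set
$$M(z):=A(x)-tI,\qquad \mathcal Mh:=\mathcal A\xi-\tau I,\qquad C(h):=P^T(\mathcal Mh)P .$$
We give $\mathbb R^{m+1}$ the Euclidean norm $|h|:=\frac{\sqrt2}{\gamma}(L^2\|\xi\|^2+\tau^2)^{1/2}$. Let
$$z_0:=(c,f(c)),\qquad \Omega:=B(c,\rho)\times[f(c)-L\rho,\ f(c)+L\rho],$$
$$N(z):=-P^TM(z)P=I-C(z-z_0).$$
Every $z\in\Omega$ satisfies $|z-z_0|\le1/32$. Hence, for all $h$ and all $z,z'\in\Omega$,
$$\|C(h)\|_2\le|h|,\qquad |z'-z|\le\tfrac1{16},\qquad \tfrac{31}{32}I\preceq N(z)\preceq\tfrac{33}{32}I. \tag{1}$$

**Definition 1.** *For $z\in\Omega$ and $h\in\mathbb R^{m+1}$, set*
$$W(z):=N(z)^{-1}P^TM(z)Q,\qquad U(z):=Q+PW(z),$$
$$S(z):=U(z)^TM(z)U(z),\qquad G_z(h):=P^T(\mathcal Mh)U(z).$$

The $r\times r$ matrix $S(z)$ is a Schur complement of $M(z)$. The map $G_z$ is linear.

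**Lemma 1.** *Let $z,z'\in\Omega$ and $D:=W(z')-W(z)$.*

*(i) $M(z)U(z)=QS(z)$ and $M(z)\preceq QS(z)Q^T$.*

*(ii) For every $(n-r)\times r$ matrix $W$,*
$$(Q+PW)^TM(z)(Q+PW)=S(z)-(W-W(z))^TN(z)(W-W(z)).$$

*(iii) $N(z)D=G_{z'}(z'-z)$, and $G_{z'}(h)-G_z(h)=C(h)D$ for all $h$.*

*(iv) $S\big(\frac{z+z'}2\big)\preceq\frac12(S(z)+S(z'))-\frac{31}{128}D^TD$.*

*Proof.* By definition, $P^TM(z)U(z)=0$. This gives the equality in (i). It also gives (ii), since $Q+PW=U(z)+P(W-W(z))$. Every $v\in\mathbb R^n$ has the form $U(z)y+Pw$ with $y=Q^Tv$. Then $v^TM(z)v=y^TS(z)y-w^TN(z)w$, which completes (i).

For (iii), compute $P^TM(z)U(z')$ in two ways. Writing $U(z')=U(z)+PD$ gives $-N(z)D$. Writing $M(z)=M(z')-\mathcal M(z'-z)$ gives $-G_{z'}(z'-z)$. The second identity follows from the definitions.

For (iv), apply (ii) at $z$ and at $z'$ with $W=W(\frac{z+z'}2)$, and average. Since $M$ is affine, the left-hand sides average to $S(\frac{z+z'}2)$. Conclude with (1) and the inequality $F^TF+H^TH\succeq\frac12(F-H)^T(F-H)$. □

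### 2.2. The bundle and its error

**Definition 2.** *The bundle at $z\in\Omega$ is the subspace $\mathcal V(z)\subset\mathbb R^n$ spanned by the columns of*
$$Q,\qquad U(z),\qquad PN(z)^{-1}G_z(h)\quad(h\in\mathbb R^{m+1}).$$
*A model at $z$ is a function $\varphi(x)=\lambda_1(V^TA(x)V)$, where $V^TV=I$ and $\operatorname{range}V\supset\mathcal V(z)$.*

We have $\dim\mathcal V(z)\le(m+3)r$. For $z=(x,t)$, the matrix $PN(z)^{-1}P^T$ inverts the compression of $tI-A(x)$ to $(\operatorname{range}Q)^\perp$. So $P$ need not be formed, and the bundle costs one positive definite linear system with $(m+2)r$ right-hand sides.

When $z=z_0$ and $r$ is the exact multiplicity, the last group consists of the matrices $[f(c)I-A(c)]^\dagger(\mathcal A\xi)Q$, where $\dagger$ denotes the pseudoinverse. The $\mathcal U$-Hessian of [18] is assembled from the same matrices.

Every model satisfies $\varphi\le f$. On $B(c,\rho)$ it also satisfies $\varphi(x)\ge\lambda_1(Q^TA(x)Q)\ge f(c)-L\rho$. Therefore $(x,\varphi(x))\in\Omega$ for all $x\in B(c,\rho)$.

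**Lemma 2.** *Let $\varphi$ be a model at $z\in\Omega$. Let $x'\in B(c,\rho)$, $z':=(x',\varphi(x'))$ and $h:=z'-z$. For $u\in\mathbb R^{m+1}$ set*
$$E(u):=W(z')-W(z)-N(z)^{-1}G_z(u).$$
*Then, for all $u$ and all $\hat z\in\Omega$,*
$$S(z')\preceq\tfrac{33}{32}E(u)^TE(u), \tag{2}$$
$$N(z)E(u)=G_{\hat z}(h-u)+C(h)\big(W(z')-W(\hat z)\big)+C(u)\big(W(\hat z)-W(z)\big). \tag{3}$$
*In particular,*
$$N(z)E(h)=C(h)\big(W(z')-W(z)\big). \tag{4}$$

*Proof.* Take $W:=W(z)+N(z)^{-1}G_z(u)$. The columns of $Q+PW$ lie in $\mathcal V(z)$, and $M(z')$ is negative semidefinite on this subspace. Lemma 1(ii) at $z'$ and (1) give (2).

By Lemma 1(iii), $N(z)E(u)=G_{z'}(h)-G_z(u)$. Expressing both terms through $G_{\hat z}$, again by Lemma 1(iii), gives (3). □

## 3. Local second-order algorithm

We now minimize $f$ over $B(c,\rho)$. Every step is accepted. An averaging step of order $r$ supplies an upper bound.

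### 3.1. The algorithm

Write $W_k,U_k,S_k$ for the values of $W,U,S$ at $z_k=(x_k,t_k)$.

**Algorithm 1.**

Step 0 (Initialization). Set $z_0:=(c,f(c))$ and $k:=1$.

Step 1 (Bundle). Let $\varphi_{k-1}$ be the model given by an orthonormal basis of $\mathcal V(z_{k-1})$.

Step 2 (Model step). Compute any minimizer $x_k$ of $\varphi_{k-1}$ over $B(c,\rho)$. Set $t_k:=\varphi_{k-1}(x_k)$ and $\ell_k:=\max_{1\le j\le k}t_j$.

Step 3 (Averaging). For $1\le j<k$, set $z_{j+1/2}:=\frac12(z_j+z_{j+1})$ and
$$S_{j+1/2}:=\tfrac12(S_j+S_{j+1})-\tfrac{31}{128}(W_{j+1}-W_j)^T(W_{j+1}-W_j).$$
Let $I_k:=\{1,\frac32,2,\dots,k\}$. Find convex weights $(p_j)_{j\in I_k}$ minimizing $\lambda_1(\sum p_jS_j)$, and set
$$\bar x_k:=\sum p_jx_j,\qquad \varepsilon_k:=\max\Big\{0,\ \lambda_1\Big(\sum p_jS_j\Big)\Big\}.$$

Step 4 (Update). Increase $k$ by one and go to Step 1. □

The product in $S_{j+1/2}$ equals $(U_{j+1}-U_j)^T(f(c)I-A(c))(U_{j+1}-U_j)$, so Step 3 does not need $P$ either.

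**Proposition 1.** *For each $k\ge1$ we have $f(\bar x_k)\le\ell_k+\varepsilon_k$. Moreover, the dual solutions in Step 2 yield $g_k\in\mathbb R^m$ such that*
$$f(y)\ge\ell_k+\rho\|g_k\|+g_k^T(y-c)\qquad\text{for all }y\in\mathbb R^m. \tag{5}$$
*In particular, $\ell_k\le\min_{B(c,\rho)}f$.*

*Proof.* By Lemma 1(i) and (iv), $M(z_j)\preceq QS_jQ^T$ for all $j\in I_k$. Hence $M(\sum p_jz_j)\preceq\varepsilon_kI$. Since $\sum p_jt_j\le\ell_k$, the first claim follows.

Choose $j\in\{1,\dots,k\}$ with $t_j=\ell_k$, and let $V$ define $\varphi_{j-1}$. By the minimax theorem there is $Y\succeq0$ of trace one such that the affine function $x\mapsto\langle VYV^T,A(x)\rangle$ has minimum $t_j$ over $B(c,\rho)$. This function minorizes $f$. It equals the right-hand side of (5) with $g_k:=\mathcal A^*(VYV^T)$. □

### 3.2. A uniform rate

**Theorem 1.** *For every affine map $A$, every center $c$, every $\gamma>0$ and every $k\ge1$, Algorithm 1 satisfies*
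$$\varepsilon_k\le\frac{\gamma}{256}\,\min\Big\{100^{-(k-1)},\ \ 2^{-(m+1)\left(2^{(k-1)/(m+1)}-1\right)}\Big\}. \tag{6}$$

*Proof.* Fix $k$ and assume $\varepsilon_k>0$.

*[One multiplier for the whole run.]* The minimax theorem, applied to Step 3, gives $Y\in\mathcal C_r$ with
$$\langle Y,S_j\rangle\ge\varepsilon_k\qquad\text{for all }j\in I_k. \tag{7}$$
For $0\le j\le k-1$, let $E_j(u)$ be the matrix of Lemma 2 for $(z,z')=(z_j,z_{j+1})$. Set
$$d_j:=\|W_{j+1}-W_j\|_Y,\qquad e_j:=\min_u\|E_j(u)\|_Y .$$
From (7), (2), (4) and (1),
$$\varepsilon_k\le\langle Y,S_{j+1}\rangle\le\tfrac{33}{32}e_j^2,\qquad e_j\le\tfrac2{31}d_j. \tag{8}$$
Thus every $d_j$ is positive. Also $W_0=0$ and $W_1=N(z_1)^{-1}P^T\mathcal A(x_1-c)Q$, so $\|W_1\|_2\le\sqrt\gamma/62$. Therefore
$$\varepsilon_k\le d_{k-1}^2,\qquad d_0^2\le\gamma/256. \tag{9}$$

*[Linear decrease.]* Let $1\le j\le k-1$. Inequality (7) at the index $j+\frac12$, together with (8), gives
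$$d_j^2\le\tfrac{66}{31}\big(e_{j-1}^2+e_j^2\big)\le\tfrac{66}{31}\big(e_{j-1}^2+\tfrac4{961}d_j^2\big).$$
It follows that
$$d_j\le\tfrac32e_{j-1}\le\tfrac1{10}d_{j-1}. \tag{10}$$
With (9), this proves the first bound in (6). It also shows that $\|W_k-W_j\|_Y\le\frac{10}9d_j$ for $0\le j\le k-1$.

*[Quadratic decrease between singular values.]* Put $G:=G_{z_k}$. Let $0\le j\le k-2$ and $h:=z_{j+1}-z_j$. By (10) and (3) with $\hat z=z_k$, every $u$ satisfies
$$d_{j+1}\le\tfrac32\cdot\tfrac{32}{31}\Big(\|G(h-u)\|_Y+\tfrac1{16}\cdot\tfrac{10}9d_{j+1}+\tfrac{10}9|u|\,d_j\Big).$$
Moving the middle term to the left gives
$$d_{j+1}\le2\|G(h-u)\|_Y+2|u|\,d_j. \tag{11}$$
By Lemma 1(iii), $G(h)=N(z_j)(W_{j+1}-W_j)+C(h)(W_k-W_{j+1})$. Hence
$$\|G(h)\|_Y\le\big(\tfrac{33}{32}+\tfrac1{144}\big)d_j\le\tfrac{21}{20}d_j. \tag{12}$$

Consider the linear map $u\mapsto G(u)Y^{1/2}$ on $(\mathbb R^{m+1},|\cdot|)$. It does not depend on $j$. Its positive singular values divide $[0,\infty)$ into intervals $[\sigma_-,\sigma_+)$. One of them is unbounded and at most $m+1$ are bounded.

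Let $[\sigma_-,\sigma_+)$ contain $d_j$. Take for $u$ the orthogonal projection of $h$ onto the span of the right singular vectors whose singular values exceed $d_j$. By (1) and (12),
$$\|G(h-u)\|_Y\le\frac{\sigma_-}{16},\qquad |u|\le\frac{21}{20}\,\frac{d_j}{\sigma_+}.$$
Then (11) gives $d_{j+1}\le\frac18\sigma_-+\frac{21}{10}d_j^2/\sigma_+$. If $d_{j+1}$ lies in the same interval as $d_j$, then $\sigma_-\le d_{j+1}$, and so
$$d_{j+1}\le\frac{12}5\,\frac{d_j^2}{\sigma_+}. \tag{13}$$

*[Counting.]* Since $d_{j+1}>0$, (13) is impossible when $\sigma_+=\infty$. As the $d_j$ decrease, only $d_0$ can lie in the unbounded interval. The indices $1,\dots,k-1$ therefore split into $m+1$ possibly empty runs of consecutive indices, each run belonging to one bounded interval. Let their lengths be $\nu_1,\dots,\nu_{m+1}$.

In a given run, let $j$ be the $i$th index and set $q_i:=\frac{12}5d_j/\sigma_+$. Then $q_1<\frac{12}5$, and $q_2<\frac14$ by (10). By (13), $q_{i+1}\le q_i^2$. Thus $q_i\le2^{-2^{i-1}}$ for $i\ge2$. We claim that
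$$(d_j/d_{j-1})^2\le2^{-2^{i-1}}.$$
For $i\le2$ this follows from (10). For $i\ge3$ it follows from $d_j/d_{j-1}\le q_{i-1}$, which is (13).

The product of these squared ratios over a run of length $\nu$ is at most $2^{-(2^\nu-1)}$. By convexity of $\nu\mapsto2^\nu$,
$$\log_2\frac{d_0^2}{d_{k-1}^2}\ \ge\ \sum_{l=1}^{m+1}(2^{\nu_l}-1)\ \ge\ (m+1)\big(2^{(k-1)/(m+1)}-1\big).$$
With (9), this proves the second bound. □

*Remark 1.* The proof does not use the optimality of $x_k$ in Step 2. It uses only $x_k\in B(c,\rho)$ and $t_k=\varphi_{k-1}(x_k)$. The convergence results of this paper also remain true if Step 1 uses any larger subspace.

## 4. Asymptotic analysis

Theorem 1 squares the error bound, up to a constant, every $m+1$ iterations. For a fixed instance we can say more. Assume in this section that $\mathcal X\neq\emptyset$, and set
$$X(x):=f^*I-A(x),\qquad \mathcal K:=\bigcap_{x\in\mathcal X}\ker X(x),\qquad r^*:=\dim\mathcal K .$$

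### 4.1. The optimal face

The minimizers are the points with $X(x)\succeq0$. At an average of minimizers, the kernel of $X$ is the intersection of their kernels. Hence some $x^\circ\in\mathcal X$ has $\ker X(x^\circ)=\mathcal K$. So $r^*\ge1$ is the *least optimal multiplicity* of $\lambda_1$.

Let $\Pi$ be the orthogonal projector onto $\mathcal K$. If $X(x)\Pi=0$, then $x^\circ+s(x-x^\circ)\in\mathcal X$ for small $s$. Thus $\operatorname{aff}\mathcal X$ is the solution set of the linear system $X(x)\Pi=0$, and for some $\kappa$,
$$\operatorname{dist}(x,\operatorname{aff}\mathcal X)\le\kappa\|X(x)\Pi\|\qquad\text{for all }x. \tag{14}$$

The next lemma is facial reduction [2, 25] in the form we need.

**Lemma 3.** *There are subspaces $\{0\}=\mathcal K_0\subset\dots\subset\mathcal K_d=\mathcal K$, nonzero matrices $Z_1,\dots,Z_d\succeq0$ and a constant $\kappa$ such that $\mathcal K_i=\mathcal K_{i-1}\oplus\operatorname{range}Z_i$ and*
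$$|\langle Z_i,X(x)\rangle|\le\kappa\|X(x)\Pi_{i-1}\|\qquad\text{for all }x\in\mathbb R^m .$$
*Here $\Pi_i$ is the orthogonal projector onto $\mathcal K_i$.*

*Proof.* Suppose $\mathcal K_{i-1}\subsetneq\mathcal K$ has been constructed. The affine set $\mathcal L:=\{x:X(x)\Pi_{i-1}=0\}$ contains $\mathcal X$. No $x\in\mathcal L$ makes $X(x)$ positive definite on $\mathcal K_{i-1}^\perp$, because such an $x$ would be a minimizer with kernel $\mathcal K_{i-1}$.

By separation there is a nonzero $Z_i\succeq0$, with range in $\mathcal K_{i-1}^\perp$, such that $\langle Z_i,X(\cdot)\rangle\le0$ on $\mathcal L$. This affine function is then constant on $\mathcal L$. It is nonnegative on $\mathcal X$, so it vanishes on $\mathcal L$. This gives the stated inequality. It also gives $X(x)Z_i=0$ for $x\in\mathcal X$, so $\operatorname{range}Z_i\subset\mathcal K$. The dimension of $\mathcal K_i$ increases at each step, so the construction ends. □

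### 4.2. Quadratic convergence

**Lemma 4.** *Let $b_k\ge0$ tend to $0$ and satisfy $b_{k+1}\le\kappa b_k^2+a_k$ for large $k$, where $(a_k)$ is R-quadratic. Then $(b_k)$ is R-quadratic.*

*Proof.* Rescale so that $\kappa=1$. For $k_0$ large, $b_{k_0}\le\frac14$ and $a_k\le\frac14\,2^{-2^{k+1-k_0}}$ for all $k\ge k_0$. Induction gives $b_k\le\frac12\,2^{-2^{k-k_0}}$ for $k\ge k_0$. □

**Theorem 2.** *Assume that $B(c,\rho)$ contains a minimizer $x^*$ of $f$, and let $z^*:=(x^*,f^*)$. The iterates of Algorithm 1, for $k\ge1$, have the following properties.*

*(i) The sequences $f^*-t_k$ and $\operatorname{dist}(x_k,\operatorname{aff}\mathcal X)$ are R-quadratic.*

*(ii) If $\mathcal X$ is a singleton or $r=r^*$, then $\operatorname{dist}(x_k,\mathcal X)$ and $f(x_k)-f^*$ are R-quadratic.*

*(iii) If $f(x)\ge f^*+\mu\|x-x^*\|^2$ near $x^*$ for some $\mu>0$, then $|z_{k+1}-z^*|=O(|z_k-z^*|^2)$.*

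*Proof.* Note that $z^*\in\Omega$ and that $t_k\le f^*$ for $k\ge1$. Write $W^*:=W(z^*)$, $U^*:=U(z^*)$, $G:=G_{z^*}$ and $h_k:=z_{k+1}-z_k$.

If $v\in\mathcal K$, write $v=U^*Q^Tv+Pw$. Then $0=P^TM(z^*)v=-N(z^*)w$, so $v=U^*Q^Tv$.

*[(i)]* We show by induction on $i$ that $\|X(x_k)\Pi_i\|$ is R-quadratic. This is trivial for $i=0$. Assume it for $i-1$. By Lemma 3, $\beta_k:=|\langle Z_i,X(x_k)\rangle|$ is R-quadratic. Put $Y:=Q^TZ_iQ$, so that $Z_i=U^*YU^{*T}$, and put $\delta_k:=\|W_k-W^*\|_Y$.

Let $u_k$ be the projection of $h_k$ onto the orthogonal complement of the subspace $\{h:\|G(h)\|_Y=0\}$. Lemma 1(iii) gives $G(z^*-z_k)=N(z_k)(W^*-W_k)$. Hence
$$\|G(u_k)\|_Y=\|G(h_k)\|_Y\le\tfrac{33}{32}(\delta_k+\delta_{k+1}).$$
Since $\|G(\cdot)\|_Y$ is a norm on that complement, there is $\kappa$ such that
$$|u_k|\le\min\{\tfrac1{16},\ \kappa(\delta_k+\delta_{k+1})\}. \tag{15}$$

Let $E_k$ be the matrix $E(u_k)$ of Lemma 2 for the pair $(z_k,z_{k+1})$. These matrices are bounded. By (3) with $\hat z=z^*$,
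$$\|E_k\|_Y\le\tfrac{32}{31}\big(\tfrac1{16}\delta_{k+1}+|u_k|\delta_k\big). \tag{16}$$
Apply Lemma 1(ii) at $z_{k+1}$ with $W=W^*$, and take the scalar product with $Y$. Using $M(z_{k+1})=(f^*-t_{k+1})I-X(x_{k+1})$ and then (2), we obtain
$$(f^*-t_{k+1})\operatorname{tr}Z_i+\tfrac{31}{32}\delta_{k+1}^2\le\langle Y,S_{k+1}\rangle+\beta_{k+1}\le\tfrac{33}{32}\|E_k\|_Y^2+\beta_{k+1}. \tag{17}$$
The first term is nonnegative, so (16) and (17) imply
$$\delta_{k+1}\le2|u_k|\delta_k+2\beta_{k+1}^{1/2}.$$
The first bound in (15) now shows that $\delta_k\to0$. The second then gives $\delta_{k+1}\le4\kappa\delta_k^2+4\beta_{k+1}^{1/2}$ for large $k$. By Lemma 4, $\delta_k$ is R-quadratic. By (16) and (17), so are $\|E_k\|_Y$ and $f^*-t_k$.

The matrices $H_k:=\frac{33}{32}E_k^TE_k-S_{k+1}$ are bounded and positive semidefinite. By (17), $\langle Y,S_{k+1}\rangle\ge-\beta_{k+1}$. Therefore
$$\|H_k\|_Y^2\le\|H_k\|_2\langle Y,H_k\rangle\le\|H_k\|_2\big(\tfrac{33}{32}\|E_k\|_Y^2+\beta_{k+1}\big).$$
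It follows that $\|H_k\|_Y$, and then $\|S_k\|_Y$, are R-quadratic. Finally, Lemma 1(i) gives
$$X(x_k)U^*=(f^*-t_k)U^*-QS_k-M(z_k)P(W^*-W_k).$$
So $\|X(x_k)U^*Y^{1/2}\|$ is R-quadratic. The range of $U^*Y^{1/2}$ is that of $Z_i$, which completes the induction. Now (14) proves (i).

*[(ii)]* If $\mathcal X$ is a singleton, the claim on distances is (i). Let $r=r^*$, and let $\hat x_k$ be the projection of $x_k$ onto $\operatorname{aff}\mathcal X$. For large $k$ we have $\|\hat x_k-c\|\le2\rho$, so
$$\lambda_{r+1}(A(\hat x_k))\le f(c)-\gamma+2L\rho<f(c)-L\rho\le f^*.$$
Also $f^*$ is an eigenvalue of $A(\hat x_k)$ of multiplicity at least $r$. It is therefore the largest one, and $\hat x_k\in\mathcal X$. In both cases the claim on $f$ follows by Lipschitz continuity.

*[(iii)]* By convexity $\mathcal X=\{x^*\}$, so $z_k\to z^*$ by (i). The map $W$ is Lipschitz on $\Omega$. Lemma 1(i), (2) and (4) thus give $f(x_{k+1})-t_{k+1}=O(|h_k|^4)$. Since $t_{k+1}\le f^*\le f(x_{k+1})$, the growth condition yields
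$$|z_{k+1}-z^*|=O(|h_k|^2)=O\big(|z_{k+1}-z^*|^2+|z_k-z^*|^2\big).$$
For large $k$, the first term on the right is absorbed by the left-hand side. □

*Remark 2.* Uniqueness and strict complementarity, which hold under the hypotheses of [18, Theorem 15], imply the growth condition in (iii). Indeed, they give $Z\in\mathcal C_n$ with range $\mathcal K$ and $\mathcal A^*Z=0$. The matrix $F:=f(x)I-A(x)\succeq0$ then satisfies $\langle Z,F\rangle=f(x)-f^*$. So $\|F\Pi\|^2=O(f(x)-f^*)$ near $x^*$, and (14) applies.

Statement (iii) concerns the pair $(x_k,t_k)$. If $\mathcal V(x_k,f(x_k))$ is added to the bundle, the same proof with $z=(x_k,f(x_k))$ gives $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$, which is the form of the estimate in [18].

## 5. Global second-order algorithm

It remains to choose the center. The cuts below preserve a ball of fixed radius around a solution, so their number does not depend on the accuracy.

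### 5.1. Global algorithm

**Algorithm 2.**

Step 0 (Initialization). Choose $c_0\in\mathbb R^m$, $R>0$, $\gamma>0$ and $\bar r\in\{1,\dots,n\}$. Set $\rho:=\gamma/(64L)$ and $\Gamma:=B(c_0,R+\rho)$.

Step 1 (Center). Let $c$ be the center of gravity of $\Gamma$. Compute the $\min\{\bar r+1,n\}$ largest eigenvalues of $A(c)$ and a matrix $\hat Q$ of associated orthonormal eigenvectors.

Step 2 (Cluster test). If $r_\gamma(c)>\bar r$, set $g:=\mathcal A^*(\hat Q\hat Q^T)/(\bar r+1)$ and go to Step 4.

Step 3 (Local steps). Run Algorithm 1 at $c$ until $\varepsilon_k\le\frac\rho2\|g_k\|$. Then set $g:=g_k$.

Step 4 (Cut). If $g=0$, stop. Otherwise replace $\Gamma$ by $\{x\in\Gamma:g^T(x-c)\le0\}$ and go to Step 1. □

At any time, let $\bar f$ be the smallest of the values $f(c)$ and $\ell_k+\varepsilon_k$ computed so far. Let $\bar x$ be the corresponding point $c$ or $\bar x_k$. Then $f(\bar x)\le\bar f$. Because of Step 2, every model has order at most $(m+3)\bar r$.

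**Definition 3.** *A point $y$ is admissible if*
$$\|y-c_0\|\le R\qquad\text{and}\qquad\lambda_{\bar r+1}(A(y))\le f(y)-2(\bar r+1)\gamma .$$

The second condition is void when $\bar r=n$.

**Lemma 5.** *Let $y$ be admissible, and suppose that Step 4 is reached with $\bar f>f(y)$. Then $g^T(y-c)<-\frac\rho2\|g\|$. In particular $g\ne0$, and the cut removes no point of $B(y,\rho/2)$.*

*Proof.* If $g$ comes from Step 3, then (5) gives
$$\ell_k+\rho\|g\|+g^T(y-c)\le f(y)<\ell_k+\varepsilon_k\le\ell_k+\tfrac\rho2\|g\|.$$

If $g$ comes from Step 2, put $Z:=\hat Q\hat Q^T/(\bar r+1)$. Then $\langle Z,A(c)\rangle>f(c)-\gamma>f(y)-\gamma$. By Ky Fan's maximum principle, $\langle Z,A(y)\rangle$ is at most the mean of the $\bar r+1$ largest eigenvalues of $A(y)$. This mean is at most $f(y)-2\gamma$. So $g^T(y-c)<-\gamma$. Since $\|g\|\le L$, we have $\gamma\ge\frac\rho2\|g\|$. □

### 5.2. Convergence

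We use Grünbaum's theorem [10]: a half-space whose boundary passes through the center of gravity of a convex body contains at most a fraction $1-1/e$ of its volume.

**Theorem 3.** *Let $y$ be any admissible point and let $0<\varepsilon\le\gamma+LR$. Set*
$$J:=1+\Big\lfloor3m\ln\Big(2+\frac{128LR}{\gamma}\Big)\Big\rfloor,\qquad K:=1+\Big\lceil(m+1)\log_2\Big(1+\frac1{m+1}\log_2\frac{\gamma+LR}{\varepsilon}\Big)\Big\rceil .$$
*Algorithm 2 reaches $f(\bar x)\le\bar f\le f(y)+\varepsilon$ using at most $J$ centers and at most $K$ iterations of Algorithm 1 at each center.*

*Proof.* Suppose that $J$ cuts are made while $\bar f>f(y)$. By Lemma 5, $\Gamma$ still contains $B(y,\rho/2)$. Hence
$$(\rho/2)^m\le(1-1/e)^J(R+\rho)^m .$$
Since $(1-1/e)^3<1/e$, this forces $J\le3m\ln(2+2R/\rho)$, which contradicts the definition of $J$. So, as long as $\bar f>f(y)$, the algorithm uses at most $J$ centers. By Lemma 5 it does not stop during that time.

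Now suppose that the test in Step 3 fails at iteration $k$. Then $\|g_k\|<2\varepsilon_k/\rho$. Since $\|y-c\|\le2R+\rho$, (5) gives $f(y)\ge\ell_k-2R\|g_k\|$. Therefore
$$\ell_k+\varepsilon_k-f(y)\le\Big(1+\frac{4R}\rho\Big)\varepsilon_k=\Big(1+\frac{256LR}\gamma\Big)\varepsilon_k. \tag{18}$$
By Theorem 1, $\varepsilon_K\le\frac{\gamma}{256}\cdot\frac{\varepsilon}{\gamma+LR}$. For $k=K$, the right-hand side of (18) is then at most $\varepsilon$. Thus, at each center, either Step 4 is reached within $K$ iterations, or $\bar f\le f(y)+\varepsilon$ after the $K$th. □

Taking for $y$ the minimizer in the abstract, and $\gamma:=\Delta/(2\bar r+2)$, gives the bound stated there.

**Theorem 4.** *Assume that some minimizer of $f$ is admissible. Then either $\bar x$ is a minimizer after finitely many steps, or Algorithm 2 makes fewer than $J$ cuts and then stays in Step 3. In the second case the iterates at the last center have the following properties.*

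*(i) We have $t_k\le f^*$ for $k\ge1$, and $f^*-t_k$ and $\operatorname{dist}(x_k,\operatorname{aff}\mathcal X)$ are R-quadratic.*

*(ii) If the minimizer is unique or $\bar r=r^*$, then $\operatorname{dist}(x_k,\mathcal X)$ and $f(x_k)-f^*$ are R-quadratic.*

*(iii) If $f$ grows quadratically at a unique minimizer $x^*$, then $(x_k,t_k)$ converges Q-quadratically to $(x^*,f^*)$.*

*Proof.* Let $y$ be an admissible minimizer. If $\bar f=f^*$ at some time, the first case holds. Otherwise the proof of Theorem 3 shows that the algorithm never stops and makes fewer than $J$ cuts.

At the last center, the test in Step 3 fails for every $k$. By (18) and Theorem 1, $f(\bar x_k)\to f^*$. The points $\bar x_k$ lie in the compact set $B(c,\rho)$, which therefore contains a minimizer. At that minimizer $\lambda_1$ has multiplicity at least $r^*$, so
$$\lambda_{r^*}(A(c))\ge f^*-L\rho\ge f(c)-2L\rho>f(c)-\gamma .$$
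Hence $r^*\le r_\gamma(c)\le\bar r$. All three claims now follow from Theorem 2. □

*Remark 3.* Every instance that has a minimizer satisfies the hypotheses of Theorem 4(ii) for suitable parameters. Take $\bar r=r^*$, $R\ge\|x^\circ-c_0\|$ and $\gamma$ small enough. The algorithm does not determine these parameters itself.

With $\bar r=n$, Theorem 3 holds for every $\gamma>0$ and every $y\in B(c_0,R)$. The model at a center $c$ then has order at most $(m+3)r_\gamma(c)$. Runs of this kind with $R\to\infty$ and $\varepsilon\to0$ produce a minimizing sequence for every instance, even when the infimum is not attained.

*Remark 4.* Suppose that Step 2 of Algorithm 1 is solved only up to a duality gap $\eta$. Theorem 1 is unchanged, by Remark 1, and (5) holds with $\ell_k-\eta$ in place of $\ell_k$. Lemma 5 then holds whenever $\bar f>f(y)+\eta$. So Theorem 3 holds with the same $J$ and $K$ and final accuracy $\varepsilon+\eta$.

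The computation of centers of gravity takes place in $\mathbb R^m$ and involves no $n\times n$ matrix. It is expensive in general, and our bounds do not count its cost.

## 6. A degenerate example

Let $m\ge3$ and $p\ge1$. For $i=1,\dots,m-1$, take a unit vector $b_i\in\mathbb R^p$ and a linear map $\mathcal B_i:\mathbb R^m\to\mathcal S_p$ with $\|\mathcal B_i\xi\|_2\le\|\xi\|$. Let $A(\xi)$ be block diagonal, with the $1\times1$ block $\xi_m$ and the blocks
$$\begin{bmatrix}-\xi_{i+1}&\xi_ib_i^T\\ \xi_ib_i&-I+\mathcal B_i\xi\end{bmatrix},\qquad i=1,\dots,m-1 .$$
This is a variant of the usual repeated-squaring construction; compare [25].

If $A(\xi)\preceq0$, then $\xi_m=0$, and successively $\xi_{m-1}=\dots=\xi_1=0$. So $0$ is the only minimizer and $f^*=0$.

Along the curve $\xi_1=s$, $\xi_{i+1}=2\xi_i^2$, the displayed blocks are negative semidefinite for small $s$. There $f(\xi)=\frac12(2s)^{2^{m-1}}$. Quadratic growth fails, and by Remark 2 so does strict complementarity. Thus [18, Theorem 15] does not apply.

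The eigenvalues of $A(0)$ are $-1$ and $0$, the latter with multiplicity $m$. We may take $L=2$, $\bar r=m$ and $\gamma=1/(2m+2)$. From any starting point in the unit ball, with $R=1$, Theorem 3 gives accuracy $\varepsilon\le1/4$ in $O(m^2\log m\,\log\log(1/\varepsilon))$ iterations. The models have order at most $m(m+3)$. Both bounds are uniform in $p$, $b_i$ and $\mathcal B_i$. By Theorem 4, the convergence is finite or R-quadratic.

## 7. Conclusion

With subproblems of order at most $(m+3)\bar r$, a spectral gap after the first $\bar r$ eigenvalues at one minimizer suffices for a global iteration bound that is doubly logarithmic in the accuracy. The regularity assumptions of [18] are needed neither for this bound nor for the R-quadratic rates of Theorem 4.

We have not shown that the dependence on $m$ is optimal. When the minimizer is not unique and $\bar r>r^*$, we have proved order two for the lower bounds, but only the rate of Theorem 3 for the upper bounds. It also remains open whether the same uniform bound can be reached with semidefinite subproblems of order $\bar r$.
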